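# Interneurons accelerate local adaptation by less than a factor of eight in isotropic whitening networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Interneurons overparameterize the objective of a recurrent whitening network. Lipshutz, Pehlevan and Chklovskii showed that the resulting gradient flow converges at a rate independent of the input statistics. We ask how much any overparameterization can gain when time is counted in synaptic updates.

We study gradient descent with a constant step size after small changes of an input covariance with spectrum in $[1,\kappa]$. For isotropic networks, a rotation-equivariant class that allows any depth, width and recurrence, and for a rotation-invariant starting state, we prove that the optimal adaptation time is exactly
$$\tau_*=\tfrac18(1+\kappa^{1/4})^2(1+\kappa^{-1/2}).$$
The original network with interneurons is within a factor of two of this optimum, and direct connections are within a factor of eight.

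Without any symmetry assumption, we show that every rational parameterization of fixed size and degree has adaptation time $\Omega(\sqrt\kappa)$. Finally, we construct a regularized polynomial network with $O(\log\kappa)$ parameters whose local adaptation time is bounded in $\kappa$. For fixed dimension and degree, this number of parameters is of optimal order.

## 1 Introduction

A circuit that whitens sensory inputs must relearn its recurrent weights whenever the input covariance changes. Lipshutz et al. (2023) compared two such circuits. One learns a matrix $M$ of direct connections. The other learns the weights $W$ of a population of interneurons, so that $M=WW^\top$. Their gradient flow analysis shows that interneurons reduce the dependence of the convergence time on the initialization from linear to logarithmic. Could a deeper, wider or recurrent arrangement of interneurons do much better?

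Gradient flow alone cannot answer this question, because rescaling the parameters makes any flow run arbitrarily fast. In discrete time, stability limits the step size. For $M=WW^\top$, the limiting modes rotate the eigenvectors of $M$, so they are never excited by initializations that commute with the covariance.

In this work, we count gradient steps and optimize over the architecture. Rotating an ill-conditioned whitening matrix changes the objective rapidly, so a stable network must implement the rotation by a long displacement of its weights. However, a network that adapts quickly can reach every whitening matrix by a short displacement. Comparing these two lengths gives a lower bound for isotropic networks, and the parameterization $M=S^2$ with $S$ symmetric attains it exactly.

The closest lower bounds that we know of concern particular parameterizations. These include gradient descent for matrix square roots (Jain et al., 2017) and deep linear networks (Shamir, 2019; Wang et al., 2026). Higham (1986) identified a related instability to noncommuting perturbations in Newton iterations for the square root. Li et al. (2026) study Hessian conditioning within a two-parameter family of metrics on covariance matrices.

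Symmetry has also been used to prove hardness of learning (Abbe and Boix-Adserà, 2022; Warmuth et al., 2024). One of our steps, testing the Hessian along an equivariance direction, appears in Yang and Ziyin (2025). In the other direction, Li et al. (2022) use Nash embeddings to realize mirror flows as reparameterized gradient flows. To our knowledge, the optimal implicit acceleration (Arora et al., 2018) of the whitening objective has not been determined for any class of unbounded depth.

In summary, we prove:

1. The exact optimal local adaptation time of isotropic networks with a symmetric starting state, with and without momentum (Theorem 1).
2. A bound of the same order, $\sqrt\kappa$, for reaching fixed accuracy after an abrupt change, under descent and stability conditions on the steps (Theorem 2).
3. A lower bound for rational networks without symmetry, and a construction that escapes it with the optimal order of parameters in fixed dimension and degree (Theorems 3 and 4).

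## 2 Statistical whitening

Fix $n\ge2$ and $\kappa>1$, and put $\rho=\sqrt\kappa$. We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $\mathcal S^n_{++}$ for the positive definite ones, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The input covariance is $C_{xx}=A^2$, where $A$ belongs to
$$\mathcal M:=\{A\in\mathcal S^n: I\preceq A\preceq\rho I\}.$$

A linear circuit with effective recurrent matrix $M\in\mathcal S^n_{++}$ has steady-state output $y=M^{-1}x$. It performs symmetric (ZCA) whitening when $M=A$. The offline updates of Lipshutz et al. (2023) descend the objective
$$U_A(M)=\operatorname{Tr}(M^{-1}A^2+M),\qquad \nabla U_A(M)=I-M^{-1}A^2M^{-1}.$$
Their text prints the second term of $U_A$ with a minus sign, but their updates correspond to the sign above. We have
$$U_A(M)-U_A(A)=\operatorname{Tr}\big((M-A)M^{-1}(M-A)\big).\tag{1}$$
The Hessian at the minimizer is therefore the quadratic form
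$$|X|_A^2:=2\operatorname{Tr}(XA^{-1}X),\qquad X\in\mathcal S^n.$$

## 3 Objectives for overparameterized whitening networks

### 3.1 General networks

A *network* consists of an open set $\Theta\subseteq\mathbb R^p$ and two $C^2$ maps, $\phi:\Theta\to\mathcal S^n_{++}$ and $\Psi:\Theta\to[0,\infty)$. Here $\phi(\theta)$ is the effective recurrent matrix and $\Psi$ is an optional input-independent regularizer. The objective and the synaptic updates are
$$V_A=U_A\circ\phi+\Psi,\qquad \theta_{t+1}=\theta_t-\eta\nabla V_A(\theta_t)+\beta(\theta_t-\theta_{t-1}),\tag{2}$$
with $\theta_{-1}=\theta_0$, step size $\eta>0$ and momentum $\beta\in[0,1)$. The network, $\eta$ and $\beta$ may depend on $n$ and $\kappa$, but not on $A$.

We use three examples, all with $\Psi=0$:

- the *direct network*, $\phi(M)=M$;
- the *interneuron network*, $\phi(W)=WW^\top$, with $W$ of full row rank;
- the *square-root network*, $\phi(S)=S^2$, with $S\in\mathcal S^n_{++}$.

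For $\beta=0$, the first two give the offline versions of Algorithms 1 and 2 of Lipshutz et al. (2023), up to a rescaling of $\eta$.

### 3.2 Isotropic networks

Let $\Omega=e_1e_2^\top-e_2e_1^\top$. We call a network *isotropic* if there is a skew-symmetric operator $L$ on $\mathbb R^p$ with $\|L\|_{\rm op}\le2$ such that, for all real $s$, the map $e^{sL}$ preserves $\Theta$ and $\Psi$, and
$$\phi(e^{sL}\theta)=e^{s\Omega}\phi(\theta)e^{-s\Omega}.\tag{3}$$
A state $\theta$ is *symmetric* if $L\theta=0$. Only rotations of one plane are required.

To see the scope of this definition, consider a circuit with any number of populations, where population $0$ contains the principal neurons. Let $B_{ab}$ be the weights from population $b$ to population $a$. Then $M$ is the Schur complement of the interneuron blocks of $B$. Choose skew-symmetric matrices $\Omega_a$ with $\|\Omega_a\|_{\rm op}\le1$ and $\Omega_0=\Omega$, and set
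$$(LB)_{ab}=\Omega_aB_{ab}-B_{ab}\Omega_b.$$
This operator has norm at most $2$. It satisfies (3) for every reciprocal circuit built from all-to-all plastic projections and fixed scalar leaks. Separate learning rates for the projections are absorbed by rescaling the blocks.

The usual orthogonal initialization $B_{ab}=c_{ab}P_aP_b^\top$, with $P_a^\top P_a=I_n$ and $P_0=I_n$, is symmetric for $\Omega_a=P_a\Omega P_a^\top$. Our three examples are isotropic. So are the deep factorizations $(W_1\cdots W_m)(W_1\cdots W_m)^\top$ and the map $S\mapsto e^S$.

### 3.3 Rational networks

A network is *rational of degree* $d\ge1$ if $\phi=P/Q$, where $Q$ and the entries of $P$ are polynomials of degree at most $d$, and $Q\neq0$ on $\Theta$. The regularizer is unrestricted.

By Cramer's rule, a linear circuit with $m$ interneurons whose weights are affine in $\theta$ is rational of degree $m+1$. This allows arbitrary wiring, frozen weights and weight sharing. The gain-modulating networks of Duong et al. (2023) are rational of degree one.

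## 4 Analyses of discrete synaptic dynamics

All proofs are in Appendix B.

### 4.1 Adaptation time

Let $Z\subset\Theta$ be nonempty and closed in $\mathbb R^p$, with $\phi(Z)\subseteq\mathcal M$ and $\Psi=0$ on $Z$. We think of $Z$ as the set of states in which the network may come to rest. Many states may represent the same matrix, so the resting state can depend on the input history.

**Definition.** The network *adapts on $Z$ at rate* $q\in(0,1)$ if, for each $\theta\in Z$, there are $B,\delta>0$ with the following property. Whenever $A\in\mathcal M$ and $\|A-\phi(\theta)\|\le\delta$, the iterates (2) started at $\theta$ stay in $\Theta$ and converge to a state $\theta_\infty\in Z$ satisfying
$$\phi(\theta_\infty)=A,\qquad\|\theta_t-\theta_\infty\|\le Bq^t\|A-\phi(\theta)\|.$$
The *adaptation time* is $\tau=(1+q)/(1-q)$.

For $q$ near one, gaining a factor $\epsilon$ in accuracy takes about $(\tau/2)\log(1/\epsilon)$ updates. We place no restriction on $B$ or $\delta$. Our lower bounds therefore also apply to any stronger guarantee of this form that holds for large changes of the input.

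**Lemma 1.** *Suppose a network adapts on $Z$ with time $\tau$. There are $0<\mu_-\le\mu_+$ with $\mu_+/\mu_-\le\tau^2$, and with $\mu_+/\mu_-\le\tau$ if $\beta=0$, such that the following hold for every $\theta\in Z$. Write $M=\phi(\theta)$.*

*(a) $|D\phi(\theta)v|_M^2\le\mu_+\|v\|^2$ for all $v$. If $\Psi=0$, all nonzero eigenvalues of $\nabla^2V_M(\theta)$ lie in $[\mu_-,\mu_+]$.*

*(b) Let $A(s)$, $s\ge0$, be a $C^1$ curve in $\mathcal M$ with $A(0)=M$. The limit of the iterates for input $A(s)$ is $\theta+sw+o(s)$, where $\|w\|^2\le|A'(0)|_M^2/\mu_-$.*

Part (b) says that a fast network needs only small weight changes. The next lemma integrates this statement along a path of inputs.

**Lemma 2.** *In the setting of Lemma 1, let $\theta\in Z$ and let $A\in\mathcal M$ commute with $\phi(\theta)$. There is $\theta'\in Z$ with $\phi(\theta')=A$ and*
$$\|\theta'-\theta\|^2\le\frac8{\mu_-}\big\|A^{1/2}-\phi(\theta)^{1/2}\big\|^2.$$
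*If the network is isotropic, $\theta$ is symmetric and $A$ is a multiple of $I$, then $\theta'$ can be chosen symmetric.*

Applying Lemma 2 twice, passing through $I$, shows that $\phi(Z)=\mathcal M$.

### 4.2 Analysis of the three examples

**Proposition 1.** *Let $a_1,\dots,a_n$ be the eigenvalues of $A$. The table gives the nonzero Hessian eigenvalues at a minimizer of $V_A$, and the infimum of $\tau$ over $\eta$ and $Z$ when $\beta=0$.*

| Network | Eigenvalues, $i\le j$ | Infimum of $\tau$ |
|---|---|---|
| Direct | $a_i^{-1}+a_j^{-1}$ | $\rho$ |
| Interneuron | $2(a_i+a_j)(a_i^{-1}+a_j^{-1})$ | $(1+\rho)^2/(4\rho)$ |
| Square-root | $(\sqrt{a_i}+\sqrt{a_j})^2(a_i^{-1}+a_j^{-1})$ | $\tau_*=(1+\sqrt\rho)^2(1+\rho^{-1})/8$ |

For the interneuron network, every mode with $i=j$ has eigenvalue $8$. This reflects the input-independent rate of its gradient flow. The modes with $i\ne j$ restore the dependence on $\kappa$ in discrete time.

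### 4.3 The optimal isotropic network

**Theorem 1.** *Suppose an isotropic network adapts with time $\tau$ on a set containing a symmetric state. Then*
$$\tau\ge\tau_*\quad\text{if }\beta=0,\qquad\qquad\tau\ge\sqrt{\tau_*}\quad\text{for every }\beta.$$
*Both bounds are sharp for all $n\ge2$ and $\kappa>1$. On $Z=\{S:I\preceq S\preceq\sqrt\rho I\}$, the square-root network achieves every $\tau>\tau_*$ without momentum and every $\tau>\sqrt{\tau_*}$ with momentum.*

By Proposition 1, the best adaptation times of the interneuron and direct networks exceed $\tau_*$ by the factors
$$\frac{2(1+\rho)}{(1+\sqrt\rho)^2}<2\qquad\text{and}\qquad\frac{8\rho^2}{(1+\sqrt\rho)^2(1+\rho)}<8.$$
These tend to $2$ and $8$ as $\kappa\to\infty$. At $\kappa=10^4$, the three adaptation times are $100$, $25.5$ and $15.3$.

### 4.4 Abrupt changes of the input

The same obstruction appears at fixed accuracy. The next result does not assume that the network adapts in the sense of Section 4.1. Define the *stiffness*
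$$\Lambda(\theta)=\max_{\|v\|=1}|D\phi(\theta)v|^2_{\phi(\theta)}.$$
A minimizer $\theta$ with $\phi(\theta)=A$ and $\Psi(\theta)=0$ is linearly unstable under gradient steps larger than $2/\Lambda(\theta)$.

**Theorem 2.** *Let $\kappa\ge16$ and $A=\operatorname{diag}(\rho,1,\rho,\dots,\rho)$. Start an isotropic network at a symmetric state with $\phi(\theta_0)=\rho I$ and $\Psi(\theta_0)=0$. Suppose that the steps $\theta_{t+1}=\theta_t-\eta_t\nabla V_A(\theta_t)$, with $\eta_t>0$, satisfy*
$$V_A(\theta_{t+1})\le V_A(\theta_t)-\tfrac12\eta_t\|\nabla V_A(\theta_t)\|^2.$$
*If $M=\phi(\theta_T)$ has whitening error $\|M^{-1}A^2M^{-1}-I\|\le0.1$, then*
$$\Lambda(\theta_T)\sum_{t<T}\eta_t\ge\frac{\sqrt\kappa}{8}.$$
*In particular, $T\ge\sqrt\kappa/16$ if all steps are at most $2/\Lambda(\theta_T)$.*

The direct network meets these conditions with $T\le20\sqrt\kappa$, so the order is sharp. On the same input, the interneuron network needs $\Omega(\sqrt\kappa\log\kappa)$ steps at any constant step size that is stable at the target. For this change of input and large $\kappa$, it is therefore slower than the direct network.

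## 5 Networks without rotational symmetry

Breaking the symmetry cannot improve the exponent for a circuit of fixed size, even if its wiring is tuned to $\kappa$.

**Theorem 3.** *Suppose a rational network of degree $d$ with $p$ parameters adapts with time $\tau$. If $\beta=0$, then*
$$\tau\ \ge\ \frac{\sqrt\kappa}{200\,n^3\,(6nd)^{2p/\lfloor n/2\rfloor^2}}.$$
*For arbitrary $\beta$, the same lower bound holds for $\tau^2$.*

The parameter count enters through the ratio $p/n^2$. For a circuit with $O(n^2)$ plastic parameters and polynomially many neurons, the bound is $\sqrt\kappa/\operatorname{poly}(n)$. Some dependence on $p$ is necessary.

**Theorem 4.** *For each $n$ there is a constant $K_n$ with the following property. For every $\kappa>1$, there is a network with polynomial $\phi$ of degree five, a smooth regularizer and $p\le K_n\log(2\kappa)$ parameters that adapts with $\beta=0$ and $\tau\le K_n$.*

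Consequently, for fixed $n$ and $d\ge5$, the least number of parameters with which a rational network of degree $d$ achieves $\tau\le K_n$ is $\Theta(\log\kappa)$ as $\kappa\to\infty$.

## 6 Discussion

Interneurons make whitening robust to a large initialization. Our results show that their effect on the cost of ill-conditioned inputs is much more limited. For isotropic networks with a symmetric starting state, a single population already comes within a factor of two of the best local adaptation time.

The lower bounds concern offline gradient updates of the whitening objective. They do not cover non-gradient plasticity rules, and Theorems 1 and 3 assume a constant step size. The network of Theorem 4 stores matrices in binary and has only a local guarantee, so we do not propose it as a biological model. We do not know whether its regularizer can be removed.

## A A volume bound for rational maps

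The following is a version of the quantitative Sard theorem of Yomdin (1983). We include a proof because we need the explicit dependence on $p$. We use Bézout's bound: a system of $p$ polynomial equations of degree at most $D$ in $p$ unknowns has at most $D^p$ solutions with nonsingular Jacobian.

**Lemma 3.** *Let $g=G/Q$ map $O=\{Q\ne0\}\subseteq\mathbb R^p$ to $\mathbb R^N$, where $G$ and $Q$ are polynomials of degree at most $D$, with $D\ge1$. Let $K\subset O$ be compact and contained in a ball of radius $R$. If $\|Dg\|_{\rm op}\le\epsilon$ on $K$, then*
$$\operatorname{vol}g(K)\le(14\epsilon R)^N(12D)^p.$$

*Proof.* We may assume $p\ge N$, since otherwise the volume is zero. After translating and rescaling, we may take $R=\epsilon=1$ and center the ball at the origin. Put $\delta=\min_KQ^2$ and
$$h(\theta)=\|\theta\|^2+\|Dg(\theta)\|^2/N+\delta/Q(\theta)^2.$$

By Sard's theorem, the map $(\theta,\lambda)\mapsto Dg(\theta)^\top\lambda-\nabla h(\theta)$ on $O\times\mathbb R^N$ has a regular value $a$ with $\|a\|\le1$. Its level set $\Gamma$ is an $N$-dimensional manifold.

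Let $E=\{\theta\in O:h(\theta)+a^\top\theta\le4\}$, so that $K\subseteq E$. Since $\|\theta\|^2+a^\top\theta\ge-1/4$, on $E$ we have
$$\|\theta\|\le3,\qquad\|Dg\|^2\le5N,\qquad Q^2\ge\delta/5.$$
In particular, $E$ is compact.

Almost every $F\in g(K)$ is a regular value of $g$. For such $F$, the function $h+a^\top\theta$ attains its minimum over $g^{-1}(F)$ at a point of $E$. This point and its Lagrange multiplier lie in $\Gamma_E:=\Gamma\cap(E\times\mathbb R^N)$. The area formula gives
$$\operatorname{vol}g(K)\le\int_{\Gamma_E}|dg_1\wedge\dots\wedge dg_N|\le5^{N/2}\sum_{|I|=N}\int_{\Gamma_E}|d\theta_I|.$$
The sum runs over sets of $N$ coordinates. The second inequality holds because each $N\times N$ minor of $Dg$ has modulus at most $(\|Dg\|^2/N)^{N/2}$.

Fix $I$ and a value of $\theta_I\in[-3,3]^N$. After multiplication by $Q^5$, the equations of $\Gamma$ become $p$ polynomial equations of degree at most $5D+1\le6D$ in the remaining $p$ unknowns. Points of $\Gamma$ at which $d\theta_I\ne0$ are nonsingular solutions, so there are at most $(6D)^p$ of them. By the area formula, each integral in the sum is at most $6^N(6D)^p$. There are at most $2^p$ sets $I$, and $6\sqrt5<14$. ∎

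## B Proofs of main results

### B.1 Proof of Lemma 1

Let $J=D\phi(\theta)$. Its adjoint with respect to $|\cdot|_M$ is $J^*X=J^\top(M^{-1}X+XM^{-1})$. Since $M$ minimizes $U_M$ and $\theta$ minimizes $\Psi$, the state $\theta$ is a critical point of $V_M$, and
$$H:=\nabla^2V_M(\theta)=J^*J+\nabla^2\Psi(\theta)\succeq J^*J.$$

**Linear response.** Take a curve as in (b) and put $X=A'(0)$. Let $\theta_t(s)$ be the iterates for input $A(s)$, and let $w_t=\theta_t'(0)$. Differentiating (2) gives
$$w_{t+1}=w_t-\eta(Hw_t-J^*X)+\beta(w_t-w_{t-1}),\qquad w_{-1}=w_0=0.\tag{4}$$
By assumption, $\|\theta_{t+1}(s)-\theta_t(s)\|\le B'q^ts$ for small $s$ and some constant $B'$. Thus $d_t:=w_{t+1}-w_t=O(q^t)$. By dominated convergence, $\theta_\infty(s)=\theta+sw+o(s)$ with $w=\sum_td_t$.

Letting $t\to\infty$ in (4), and differentiating $\phi(\theta_\infty(s))=A(s)$, we obtain
$$Hw=J^*X,\qquad Jw=X.\tag{5}$$
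The possible directions $X$ span $\mathcal S^n$, because $\mathcal M$ is convex with nonempty interior. In particular, $J\ne0$.

**Location of the spectrum.** Let $v$ be an eigenvector of $H$ with eigenvalue $\mu$, and suppose that $v^\top J^*X\neq0$ for some possible $X$. By (4),
$$\sum_{t\ge0}(v^\top d_t)z^t=\frac{\eta\,v^\top J^*X}{1-(1+\beta-\eta\mu)z+\beta z^2}.$$
The series converges for $|z|<1/q$. Hence both roots of $z^2-(1+\beta-\eta\mu)z+\beta$ have modulus at most $q$. It follows that $\beta\le q^2$ and that this quadratic is nonnegative at $\pm q$. The latter two inequalities say that $\mu\in[\mu_-,\mu_+]$, where
$$\mu_\pm:=(1\pm q)(1\pm\beta/q)/\eta.$$
The ratio $\mu_+/\mu_-$ equals $\tau$ when $\beta=0$. In general it is at most $\tau^2$, because $\beta/q\le q$.

**Conclusion.** Let $E$ be the spectral subspace of $H$ for $[\mu_-,\mu_+]$. We have shown that the range of $J^*$ lies in $E$. Therefore $J$ vanishes on $E^\perp$, while for $v\in E$,
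$$|Jv|_M^2\le v^\top Hv\le\mu_+\|v\|^2.$$
If $\Psi=0$, then $H$ and $J^*$ have the same range. This proves (a).

By (4), every $w_t$ lies in $E$, and so does $w$. Equation (5) then gives $\mu_-\|w\|^2\le w^\top Hw=|X|_M^2$, which proves (b). ∎

### B.2 Proof of Lemma 2

Put $S=\phi(\theta)^{1/2}$, $\Delta=A^{1/2}-S$ and $A(s)=(S+s\Delta)^2$ for $s\in[0,1]$. The curve lies in $\mathcal M$. Since $S$ and $\Delta$ commute, $|A'(s)|^2_{A(s)}=8\|\Delta\|^2$.

Fix $c>\sqrt{8/\mu_-}\,\|\Delta\|$. Consider the set of $s\in[0,1]$ for which some $\theta'\in Z$ satisfies
$$\phi(\theta')=A(s),\qquad\|\theta'-\theta\|\le cs.$$
This set contains $0$. It is closed because the intersection of $Z$ with a closed ball is compact. If its maximum were less than $1$, then Lemma 1(b), applied at the corresponding $\theta'$, would produce a larger element. So it contains $1$. Letting $c$ decrease to $\sqrt{8/\mu_-}\,\|\Delta\|$ and using compactness again proves the bound.

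For the last claim, (3) shows that $\phi(\theta)$ commutes with $\Omega$, and hence so does every $A(s)$. Each $V_{A(s)}$ is then invariant under the orthogonal maps $e^{uL}$, $u\in\mathbb R$. Its gradient at a point of $\ker L$ therefore lies in $\ker L$, and the iterates remain there. The preceding argument applies with $Z\cap\ker L$ in place of $Z$. ∎

### B.3 Proof of Proposition 1

We first record a standard criterion.

**Lemma 4.** *Let $\sigma$ be a smooth map from a neighborhood of $\mathcal M$ to $\Theta$, with $\phi\circ\sigma=\mathrm{id}$ and $\Psi\circ\sigma=0$. Suppose that $\nabla^2V_A(\sigma(A))$ has spectrum in $[a,b]\subset(0,\infty)$ for all $A\in\mathcal M$. Then the network adapts on $\sigma(\mathcal M)$ with any $\tau>b/a$ without momentum, and with any $\tau>\sqrt{b/a}$ with momentum.*

*Proof.* In the first case take $\eta=2/(a+b)$. In the second, take the parameters of Polyak (1964),
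$$\eta=\frac4{(\sqrt a+\sqrt b)^2},\qquad\beta=\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^2.$$
In each case the update, viewed as a map of $(\theta_t,\theta_{t-1})$, has a Jacobian of spectral radius less than $q$ at the fixed point for any $A_0\in\mathcal M$. Choose a norm in which this Jacobian has norm less than $q$. By continuity, the updates for all $A$ near $A_0$ are $q$-Lipschitz on a common ball around that point. Their fixed points $(\sigma(A),\sigma(A))$ lie within $O(\|A-A_0\|)$ of its center. This gives the required estimate. ∎

For the three examples, the nonzero Hessian eigenvalues are the eigenvalues of $JJ^*$. In an eigenbasis of $A$, the map $X\mapsto A^{-1}X+XA^{-1}$ multiplies $X_{ij}$ by $a_i^{-1}+a_j^{-1}$. The map $JJ^\top$ multiplies $X_{ij}$ by $1$, $2(a_i+a_j)$ and $(\sqrt{a_i}+\sqrt{a_j})^2$, respectively. This gives the listed eigenvalues.

As $A$ varies over $\mathcal M$, they fill the intervals
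$$[2/\rho,\,2],\qquad[8,\,2(1+\rho)^2/\rho],\qquad[8,\,8\tau_*].$$
Indeed, the last two expressions are increasing functions of $a_i/a_j\ge1$. Since $\phi(Z)=\mathcal M$, Lemma 1(a) gives the lower bounds on $\tau$. Lemma 4 gives the upper bounds for the direct and square-root networks.

For the interneuron network, take $Z=\phi^{-1}(\mathcal M)$. The matrices $M_t=W_tW_t^\top$ satisfy the closed recursion
$$M_{t+1}=(I-2\eta G_t)M_t(I-2\eta G_t),\qquad G_t=\nabla U_A(M_t).$$
Its Jacobian at $A$ is $I-\eta JJ^*$, so the proof of Lemma 4 gives the required convergence of $M_t$. Since $\|W_{t+1}-W_t\|=O(\|M_t-A\|)$, the weights converge at the same rate. ∎

### B.4 Proof of Theorem 1

Let $b=(1+\sqrt\rho)^2/4$. By Lemma 2, there is a symmetric $\theta^\circ\in Z$ with $\phi(\theta^\circ)=bI$. Apply Lemma 2 again with $A=\operatorname{diag}(\rho,1,b,\dots,b)$. The nonzero entries of $A^{1/2}-\sqrt b\,I$ are $\pm(\sqrt\rho-1)/2$. We obtain $\theta\in Z$ with $\phi(\theta)=A$ and
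$$\|L\theta\|^2=\|L(\theta-\theta^\circ)\|^2\le4\|\theta-\theta^\circ\|^2\le\frac{16(\sqrt\rho-1)^2}{\mu_-}.$$

Differentiating (3) at $s=0$ gives
$$D\phi(\theta)L\theta=\Omega A-A\Omega=(1-\rho)(e_1e_2^\top+e_2e_1^\top).$$
By Lemma 1(a),
$$2(\rho-1)^2(1+\rho^{-1})=|\Omega A-A\Omega|_A^2\le\mu_+\|L\theta\|^2\le16(\sqrt\rho-1)^2\,\frac{\mu_+}{\mu_-}.$$
Hence $\mu_+/\mu_-\ge\tau_*$, and both lower bounds follow from Lemma 1. Sharpness follows from Lemma 4 with $\sigma(A)=A^{1/2}$ and the spectral interval $[8,8\tau_*]$. ∎

### B.5 Proof of Theorem 2

By (1), $V_A(\theta_0)-\inf V_A\le(\rho-1)^2/\rho\le\rho$. The Cauchy–Schwarz inequality and the descent condition give
$$\|L\theta_T\|^2\le4\|\theta_T-\theta_0\|^2\le4\Big(\sum_t\eta_t\Big)\Big(\sum_t\eta_t\|\nabla V_A(\theta_t)\|^2\Big)\le8\rho\sum_t\eta_t.\tag{6}$$

The error bound implies $0.9M^2\preceq A^2\preceq1.1M^2$. Operator monotonicity of the square root gives $M\preceq A/\sqrt{0.9}$, and hence $M^{-1}\succeq\sqrt{0.9}\,A^{-1}$. Expanding the square,
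$$
\begin{aligned}
\tfrac12|\Omega M-M\Omega|_M^2&=\operatorname{Tr}(\Omega^\top M^{-1}\Omega M^2)-\operatorname{Tr}(M\Omega^\top\Omega)\\
&\ge\frac{\sqrt{0.9}}{1.1}\operatorname{Tr}(\Omega^\top A^{-1}\Omega A^2)-\frac{\rho+1}{\sqrt{0.9}}\\
&\ge0.86\rho^2-1.06(\rho+1)\ \ge\ \rho^2/2,
\end{aligned}
$$
where the last step uses $\rho\ge4$. Since $\Omega M-M\Omega=D\phi(\theta_T)L\theta_T$, we have $\rho^2\le\Lambda(\theta_T)\|L\theta_T\|^2$. Combining this with (6) proves the theorem. ∎

We also verify the two comparisons that follow the theorem. In both networks, only the entry $m=M_{22}$ of the effective matrix changes.

For the direct network with $\eta=1/2$, the update is $m\mapsto m-(1-m^{-2})/2$. It preserves $m\ge1$. On this range, $m+1/m$ has second derivative at most $2$ and $\Lambda\le2$, so both conditions on the steps hold. Each step lowers $m$ by at least $0.05$ until the error is at most $0.1$. Hence $T\le20\rho$.

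For the interneuron network, stability at the target requires $\eta\le\rho/(1+\rho)^2<1/\rho$. Each step then multiplies $m$ by at least $(1-2/\rho)^2$. Bringing $m$ from $\rho$ to $1/\sqrt{0.9}$ therefore takes at least $(1/4-o(1))\rho\log\rho$ steps.

### B.6 Proof of Theorem 3

Put $k=\lfloor n/2\rfloor$, $c=(\rho-1)/2$ and $\gamma=c/(1+c)$. Partition matrices into blocks of sizes $k$, $k$ and $n-2k$, and define
$$g(\theta)=\gamma^{-1}\phi(\theta)_{21}\,\phi(\theta)_{11}^{-1}=\frac{P_{21}\operatorname{adj}P_{11}}{\gamma\det P_{11}}.$$
This is a rational map to $\mathbb R^{k^2}$ of degree at most $kd$. Its denominator does not vanish on $\Theta$.

For $F\in[-1/k,1/k]^{k\times k}$, let
$$A_F=I+cN_FN_F^\top,\qquad N_F^\top=[\,I,\ F^\top,\ 0\,].$$
Since $\|F\|_{\rm op}\le1$, we have $A_F\in\mathcal M$. Fix $\theta^\circ\in Z$ with $\phi(\theta^\circ)=I$. The matrix $A_F-I$ has rank $k$, so Lemma 2 provides $\theta_F\in Z$ with $\phi(\theta_F)=A_F$ and
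$$\|\theta_F-\theta^\circ\|\le R:=\sqrt{8k/\mu_-}\,(\sqrt\rho-1).$$
By construction, $g(\theta_F)=F$.

We next bound $Dg(\theta_F)$. Let $X=D\phi(\theta_F)v$, $Y^\top=[-\gamma F,\ I,\ 0]$ and $E^\top=[I,\ 0,\ 0]$. Direct calculation gives
$$Dg(\theta_F)v=c^{-1}Y^\top XE,\qquad Y^\top A_FY=I+\gamma FF^\top\preceq2I.$$
Consequently,
$$\|Dg(\theta_F)v\|\le c^{-1}\sqrt2\,\|A_F^{-1/2}X\|=c^{-1}|X|_{A_F}.$$
By Lemma 1(a), $\|Dg(\theta_F)\|_{\rm op}\le\epsilon:=2\sqrt{\mu_+}/(\rho-1)$.

Apply Lemma 3 to the compact set
$$K=\{\theta\in Z:\|\theta-\theta^\circ\|\le R,\ \|Dg(\theta)\|_{\rm op}\le\epsilon\}.$$
Its image contains a cube of side $2/k$. Taking $k^2$-th roots of the volumes,
$$\frac2k\le14\,\epsilon R\,(12kd)^{p/k^2}\le28\sqrt{\frac{8k\,\mu_+}{\rho\,\mu_-}}\;(12kd)^{p/k^2}.$$
Thus
$$\frac{\mu_+}{\mu_-}\ge\frac{\rho}{1568\,k^3\,(12kd)^{2p/k^2}}.$$
The theorem follows from $k\le n/2$ and Lemma 1. ∎

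### B.7 Proof of Theorem 4

Implicit constants depend only on $n$. We construct a polynomial $\phi$ and a smooth right inverse $\sigma$, defined on an open set $\mathcal U$ with $\mathcal M\subset\mathcal U\subset\mathcal S^n_{++}$. For some $K=O(1)$ and all $M\in\mathcal M$, they will satisfy
$$\|D\sigma(M)X\|\le K|X|_M,\qquad|D\phi(\sigma(M))v|_M\le K\|v\|.\tag{7}$$

This suffices. Take $\Theta=\phi^{-1}(\mathcal U)$ and $\Psi(\theta)=\frac12\|\theta-\sigma(\phi(\theta))\|^2$. With $J=D\phi(\sigma(M))$, the Hessian of $V_M$ at $\sigma(M)$ is the form
$$v\mapsto|Jv|_M^2+\|v-D\sigma(M)Jv\|^2.$$
By (7), its eigenvalues are at most $K^2+(1+K^2)^2$. They are at least $1/(1+K^2)$, because $\|v\|\le\|v-D\sigma(M)Jv\|+K|Jv|_M$. Lemma 4 then gives $\tau=O(1)$.

**A covering.** We use the standard covering argument for slowly varying metrics (Hörmander, 1983). Put $\nu=n(n+1)/2$ and $r=1/(100\sqrt\rho)$. For $M\in\mathcal M$,
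$$\sqrt{2/\rho}\,\|X\|\le|X|_M\le\sqrt2\,\|X\|.$$
Moreover, $|\cdot|_M$ and $|\cdot|_{M'}$ agree within a factor of two whenever $\|M'-M\|\le1/2$. Define the ellipsoids $E_M(s)=\{M':|M'-M|_M<sr\}$. For $s\le3$, they have Frobenius radius less than $1/40$.

Choose a maximal family of centers $M_\alpha\in\mathcal M$ whose ellipsoids $E_\alpha(1/4)$ are disjoint. It is finite by a volume comparison. By maximality and the comparison of norms, $\mathcal U:=\bigcup_\alpha E_\alpha(1)$ contains $\mathcal M$.

If $E_{\alpha'}(3)$ meets $E_\alpha(3)$, then $E_{\alpha'}(1/4)$ lies in $E_\alpha(10)$ and contains a translate of $E_\alpha(1/8)$. This happens for at most $80^\nu$ indices $\alpha'$. We can therefore color the indices with $O(1)$ colors so that the sets $E_\alpha(3)$ of each color are disjoint.

Take rescaled bump functions $\chi_\alpha$ that equal one on $E_\alpha(1)$ and are supported in $E_\alpha(2)$. On $\mathcal U$, put $\psi_\alpha=\chi_\alpha/(\sum_{\alpha'}\chi_{\alpha'}^2)^{1/2}$. Then
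$$\sum_\alpha\psi_\alpha^2=1,\qquad|D\psi_\alpha(M)X|=O(|X|_M/r).$$

**Simplices with short binary descriptions.** For each $\alpha$, take a simplex centered at $M_\alpha$ that is regular with inradius $4r$ in the norm $|\cdot|_{M_\alpha}$. Round the entries of its vertices to $O(\log2\kappa)$ binary places, moving each vertex by at most $r$ in this norm.

The new simplex, with vertices $N_{\alpha0},\dots,N_{\alpha\nu}$, contains $E_\alpha(3)$ and has diameter $O(r)$. On $E_\alpha(2)$, its barycentric coordinates $\lambda_{\alpha i}$ are therefore bounded below by a positive constant, and they satisfy $|D\lambda_{\alpha i}(M)X|=O(|X|_M/r)$.

The entries of the vertices are $O(\rho)$. Hence there is a single list of $m=O(\log2\kappa)$ symmetric matrices $D_j$ such that
$$N_{\alpha i}=\sum_{j=1}^mb^{\alpha i}_jD_j\qquad\text{for some }b^{\alpha i}\in\{0,1\}^m.$$
We may take the $D_j$ to be signed powers of two times the standard basis matrices of $\mathcal S^n$.

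**The network.** Let $a$ range over pairs consisting of a color and an index $i\in\{0,\dots,\nu\}$. The variables are $Y\in\mathcal S^n$, $u_a\in\mathbb R$ and $b_a\in\mathbb R^m$, so there are $O(\log2\kappa)$ scalar variables. With $h(x)=3x^2-2x^3$, define the degree-five polynomial
$$\phi=Y+\sum_au_a^2\Big(\sum_jh(b_{aj})D_j-Y\Big).$$

Let $\tilde\chi_\alpha$ be smooth, equal to one on $E_\alpha(2)$ and supported in $E_\alpha(3)$. Define $\sigma(M)$ by
$$Y=M,\qquad u_a=\sum_\alpha\psi_\alpha(M)\sqrt{\lambda_{\alpha i}(M)},\qquad b_a=\sum_\alpha\tilde\chi_\alpha(M)\,b^{\alpha i}.$$
Both sums run over the indices $\alpha$ with the color of $a$, and terms with $\psi_\alpha=0$ are taken to be zero.

If $u_a\ne0$, then $b_a=b^{\alpha i}$ for the unique contributing $\alpha$. Therefore
$$\phi(\sigma(M))=M+\sum_\alpha\psi_\alpha^2\sum_i\lambda_{\alpha i}(N_{\alpha i}-M)=M.$$

At $\sigma(M)$, the partial derivatives of $\phi$ are as follows.

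- The derivative in $Y$ vanishes, because $\sum_au_a^2=1$.
- The derivative in $b_a$ vanishes, because either $u_a=0$, or $b_a$ is binary and $h'(0)=h'(1)=0$.
- The derivative in $u_a$ is either zero or $2u_a(N_{\alpha i}-M)$, which has $|\cdot|_M$-norm $O(r)$.

Finally, use the coordinates $\theta=(\varepsilon Y,\,ru,\,\varepsilon b)$. The second bound in (7) holds for every $\varepsilon>0$. The coordinates $ru$ contribute $O(|X|_M)$ to $\|D\sigma(M)X\|$. Since $\mathcal M$ is compact, the other coordinates contribute at most $|X|_M$ when $\varepsilon$ is small enough. This proves the first bound in (7). ∎
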